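# Asymptotically Exact Error of Polynomial Approximation to DAC Codeword Distribution for Equiprobable Binary Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an equiprobable binary source, the codeword of Distributed Arithmetic Coding (DAC) at rate $R$ follows a Bernoulli convolution with ratio $2^{-R}$. Near the origin, its distribution function is a power times a log-periodic factor. Fang's polynomial approximation replaces this factor by a constant and extends the result by a recursion. This paper finds the limit of that method. Firstly, as $R\to0$ with $1/R$ not an integer, the smallest uniform error in the distribution function that any constant can give is asymptotic to
$$C_0\,R^{-1/6}\,\Big|\sin\frac{\pi}{R}\Big|\,\Big|\zeta\Big(1+\frac{2\pi i}{R\ln2}\Big)\Big|\,\Lambda_1^{-1/R},$$
with explicit constants $C_0\approx0.559$ and $\Lambda_1\approx17.91$. Fang's constant is asymptotically within a factor 2 of this optimum. Secondly, for fixed $K$ and $|\sin(\pi/R)|\ge R^{1/3}$, we find the asymptotically exact error when the first $K-1$ harmonics are added with the best coefficients. The base $\Lambda_1$ grows only to about $17.8K$. Thirdly, along the same rates, we prove a lower bound for densities, whenever they exist, and show that it is attained outside an exponentially small set of rates.

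## I. Introduction

In Slepian-Wolf coding, a source is compressed without access to the side information held by the decoder [1]. Distributed Arithmetic Coding (DAC) does this by letting the sub-intervals of an arithmetic coder overlap [2]. To analyze the DAC, Fang introduced the codeword distribution [3] and proposed numeric, polynomial, and Gaussian approximations to it [4]. Later developments, under the name of coset cardinality spectrum, are collected in [5].

For equiprobable binary sources, the codeword distribution along proper decoding paths is the Bernoulli convolution with ratio $q=2^{-R}$. It is piecewise polynomial when $1/R$ is an integer [6], singular when $1/q$ is a Pisot number [7], and has a square-integrable density for almost every $q\in(1/2,1)$ [8], [9]. Recently, continuous densities were obtained for explicit algebraic ratios [10], absolute continuity was characterized for algebraic ratios outside the Salem case [11], and singular non-Pisot examples were announced [12]. We know of no result that gives a bounded density for every $q$ near 1. As for approximation, Bandt and Peña [13] construct ordinary polynomials that converge to the density when it lies in $L^2$, but give no rate.

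The polynomial approximation of [4] is of another kind. It rebuilds the whole distribution from a pure power law at the endpoint. The plots in [4] show a fit that improves quickly with $q$, but to our knowledge no error estimate has been proved. Does the recursion amplify the neglected oscillation? Would another constant do better? How much is gained by restoring part of the oscillation?

This paper answers these questions as $R\to0$, with lower and upper bounds that agree up to a factor $1+o(1)$. For the original method, the result on distribution functions covers all small rates with $1/R\notin\mathbb N$, whether or not a density exists.

Several tools are classical. Computing a log-periodic factor through $\Gamma$ and $\zeta$ goes back to de Bruijn [14]; see also [15]. Nearly constant periodic factors are familiar from branching processes [16], and Airy functions from coalescing saddle points [17]. The smoothing step is in the spirit of Esseen's inequality. The new points are that the $k$-th harmonic, carried to the center of the distribution, is governed by a double saddle at $4\pi ik$, and that the remainder can be bounded without arithmetic assumptions on $q$.

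Section II formulates the problem and states the results. Section III computes the harmonics, Section IV follows each of them through the recursion, and Section V bounds the remainder. Section VI completes the proofs, and Section VII lists open issues.

## II. Problem Formulation

### A. Codeword Distribution

For $0<R<1$, put
$$q=2^{-R},\quad h=R\ln2,\quad \alpha=\frac1R,\quad \omega=\frac{2\pi}{h},\quad v=\frac{1-q}{q},\quad \delta=|\sin\pi\alpha|.$$
The codeword of independent equiprobable bits $x_1,x_2,\dots$ is $C_X=v\sum_{n\ge1}x_nq^n\in[0,1]$. Let $F$ be its distribution function and $f$ its density, when there is one. The function $F$ is continuous, and $F(u)=1-F(1-u)$, so it suffices to consider $u\le1/2$. Conditioning on $x_1$ gives
$$F(u)=2F(qu)-F(u-v),\qquad u\in\mathbb R.\tag{1}$$
Hence $u^{-\alpha}F(u)$ is $h$-periodic in $\ln u$ on $(0,v]$.

### B. Polynomial Approximation and Its Refinements

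A solution of (1) is determined by its values on $(-\infty,v]$, because (1) extends it from $u\le y$ to $u\le\min(y/q,\,y+v)$. For $K\ge1$, let $V_K$ be the space of solutions $G$ that vanish for $u\le0$ and satisfy
$$G(u)=u^{\alpha}\sum_{|k|<K}c_ku^{ik\omega},\qquad 0<u\le v,\qquad c_{-k}=\overline{c_k}.$$

If $G\in V_1$, then $g=G'$ is a multiple of $u^{\alpha-1}$ on $(0,v]$ and obeys $g(u)=2qg(qu)-g(u-v)$. Thus the polynomial approximation of [4, Sec. V] is $G_*'$, where $G_*\in V_1$ is normalized by $G_*(1/2)=1/2$. The space $V_K$ adds $K-1$ harmonics with free coefficients. The best possible error is
$$E_K(R)=\inf_{G\in V_K}\ \sup_{0\le u\le1/2}|F(u)-G(u)|.$$

### C. Main Results

For $k\ge0$, define
$$I_k=-\int_0^{2\pi k}\ln|\cos t|\,\frac{dt}{t},\qquad \rho_k=(32\pi kh)^{1/3}.$$
The numbers $I_k$ increase strictly to infinity. With $\zeta$ the Riemann zeta function and $\mathrm{Ai}$ the Airy function, put
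$$Z=\frac{2\delta\,|\zeta(1+i\omega)|}{\sqrt h},\qquad A_K=\frac{\mathrm{Ai}(0)\,\rho_K}{2\pi K}\cdot\frac{Z^K}{K!}\,e^{-I_K/h}.$$
For $K=1$, call a rate *admissible* if $1/R\notin\mathbb N$. For $K\ge2$, call it admissible if $\delta\ge R^{1/3}$, which excludes a vanishing proportion of small rates.

**Theorem 1.** *Fix $K\ge1$ and let $R\to0$ through admissible rates.*

*(a) $E_K(R)\sim A_K$.*

*(b) There are $G_K\in V_K$ and a real $\varphi=\varphi(K,R)$ such that, uniformly for $u=1/2-vy\in[0,1/2]$,*
$$F(u)-G_K(u)=A_K\left(\operatorname{Re}\left[e^{i(\varphi-4\pi Ky)}\,\frac{\mathrm{Ai}(e^{i\pi/6}\rho_Ky)}{\mathrm{Ai}(0)}\right]+o(1)\right).$$

*(c) For $K=1$, $\sup_{[0,1/2]}|F-G_*|=(1+|\cos\varphi|+o(1))A_1$.*

**Theorem 2.** *Fix $K\ge1$. As $R\to0$ through admissible rates at which $f$ exists,*
$$\inf_{G\in V_K}\|f-G'\|_{L^\infty[0,1/2]}\ge(1-o(1))\,\frac{4\pi K}{h}A_K.$$
*There is a set $\mathcal E$ of rates, with $\mathcal E\cap(0,r)$ of measure $O(e^{-1/r})$, outside which $f$ exists and is continuous. Along admissible rates outside $\mathcal E$, the bound is attained asymptotically by $G_K'$, and for $K=1$ also by $G_*'$.*

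### D. Discussion

Write $e^{-I_k/h}=\Lambda_k^{-1/R}$. Integrating $-\ln|\cos t|=\sum_{n\ge1}(-1)^{n-1}(1-\cos2nt)/n$ term by term gives, for $k\geq1$,
$$I_k=\ln2\cdot\ln(4\sqrt2\,\pi k)-\sum_{n\ge1}\frac{(-1)^{n-1}}{n}\,\mathrm{Ci}(4\pi kn).$$
Here we used $\sum(-1)^{n-1}(\ln n)/n=\frac12\ln^22-\gamma\ln2$, where $\gamma$ is Euler's constant. For $x\in2\pi\mathbb N$, the cosine integral satisfies $-\mathrm{Ci}(x)=\int_0^\infty te^{-xt}(1+t^2)^{-1}dt$, which is decreasing and below $x^{-2}$. Therefore
$$4\sqrt2\,\pi k<\Lambda_k<4\sqrt2\,\pi k\,e^{0.01/k^2},\qquad \Lambda_1\approx17.91.$$
The formula in the abstract is $A_1$, with $C_0=\mathrm{Ai}(0)(32\pi)^{1/3}/(\pi(\ln2)^{1/6})$.

By Theorem 1(b), the error is a ripple of wavelength $v/(2K)$ whose envelope peaks at $u=1/2$. The envelope has width of order $R^{2/3}$, whereas the distribution itself has width of order $R^{1/2}$.

## III. Harmonics of the Log-Periodic Factor

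From now on we use the variable $x=u/v$ and keep the names of all functions. Then (1) reads $F(x)+F(x-1)=2F(qx)$, and the center is $m=1/(2v)\le1/(2h)$.

Estimates are for sufficiently small $h$. The letters $C,c$ denote positive constants independent of $R$. We write $s=\sigma+it$, with $\sigma>0$, and $\theta(s)=\pi/2-|\arg s|\ge\sigma/|s|$.

### A. Fourier Coefficients

Define
$$M(s)=\int e^{-sx}dF(x)=\prod_{n\ge1}\frac{1+e^{-sq^n}}2,\qquad D(s)=\prod_{n\ge0}\big(1+e^{-sq^{-n}}\big).$$
The function $P=s^\alpha MD$ has no zeros. Since $q^\alpha=1/2$, it satisfies $P(qs)=P(s)$. Moreover,
$$\frac{sP'(s)}{P(s)}=\alpha-\sum_{n\in\mathbb Z}\frac{sq^n}{e^{sq^n}+1}.$$
For $s>0$, the sum is a smooth $h$-periodic function of $\ln s$. Its mean is $(\ln2)/h=\alpha$. For $k\ne0$, the coefficient of $s^{-ik\omega}$ is
$$\frac1h\int_0^\infty\frac{w^{ik\omega}}{e^w+1}\,dw=\frac1h\,\Gamma(1+ik\omega)(1-2^{-ik\omega})\zeta(1+ik\omega).$$

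Put $z=e^{-\pi\omega/2}s^{-i\omega}$ and $\tilde z=e^{-\pi\omega}/z$, so that $\max(|z|,|\tilde z|)=e^{-\omega\theta(s)}$. Integration gives $\ln P=p_0+W$, where $p_0$ is real and
$$W(s)=\sum_{k\ge1}\big(a_kz^k+\overline{a_k}\,\tilde z^k\big),\qquad a_k=\frac{e^{\pi k\omega/2}}{h}\,\Gamma(ik\omega)\big(1-e^{-2\pi ik\alpha}\big)\zeta(1+ik\omega).\tag{2}$$
Since $|\Gamma(iy)|^2=\pi/(y\sinh\pi y)$,
$$|a_k|=\frac{2|\sin\pi k\alpha|\,|\zeta(1+ik\omega)|}{\sqrt{hk\,(1-e^{-2\pi k\omega})}}.$$
We use the classical bounds $c/\ln t\le|\zeta(1+it)|\le C\ln t$ for $t\ge2$ [18, Ch. III]. Together with $|\sin\pi k\alpha|\le k\delta$, they give
$$|a_k|\le C\delta\sqrt{k/h}\,\ln(k\omega),\qquad |a_1|=(1+o(1))Z,\qquad Z\ge\frac{c\,\delta}{\sqrt h\,\ln(1/h)}.\tag{3}$$
In particular, (2) extends analytically to all $\sigma>0$.

As a function of $z$, $e^W$ is analytic in $e^{-\pi\omega}<|z|<1$, and it is real for $s>0$. Hence
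$$e^W=b_0+\sum_{k\ge1}\big(b_kz^k+\overline{b_k}\,\tilde z^k\big),\qquad b_0\in\mathbb R.$$

**Lemma 1.**

*(a) $|W(s)|\le\delta h|s|^2/\sigma^2$.*

*(b) $|b_0-1|\le2\delta h$, and $|b_k|\le2\delta h^{-k}$ for all $k\ge1$.*

*(c) For fixed $K$, along admissible rates, $|b_K|\sim Z^K/K!$ and $Z^K/\delta\to\infty$.*

*Proof.* (a) By (3) and $e^{-y}\le y^{-2}$,
$$|W|\le2\sum_{k\ge1}|a_k|(k\omega\theta)^{-2}\le C\delta h^{3/2}\ln(1/h)\,\theta^{-2}\le\delta h\,\theta^{-2}.$$

(b) The number $b_0$ is the mean of $e^W$ over a period on the positive axis, where $|W|\le\delta h$. On the circle $|z|=h$, (3) gives $|W|\le\delta$, so $|e^W-1|\le2\delta$. Now apply Cauchy's estimate.

(c) On the same circle, the terms of (2) containing $\tilde z$ sum to at most $\delta e^{-2\omega}$ in modulus. So $b_K$ differs by $o(\delta)$ from the coefficient of $z^K$ in $\exp\sum a_kz^k$. For $K=1$, this coefficient is $a_1$, and (3) finishes the proof.

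For $K\ge2$, the coefficient is $a_1^K/K!$ plus a fixed polynomial of degree less than $K$ in $a_1,\dots,a_K$. Admissibility gives $\delta h^{-1/2}\ge h^{-1/6}$. By (3), $Z\to\infty$ and the first term dominates. ∎

### B. A Basis of $V_K$

Let
$$N(s)=M(s)e^{-W(s)}=e^{p_0}s^{-\alpha}/D(s).$$
Since $q^{-n}\ge1+nh$, we have $\big|\ln|D(s)|\big|\le C/h$ on $\sigma=1$. Also $e^{p_0}=M(1)D(1)e^{-W(1)}\le e^{C/h}$. Thus
$$|N(s)|\le e^{C/h}|s|^{-\alpha},\qquad \sigma=1.\tag{4}$$
For $k\ge0$, define the continuously differentiable functions
$$J_k(x)=\frac1{2\pi i}\int_{1-i\infty}^{1+i\infty}e^{sx}N(s)\,z^k\,\frac{ds}s.\tag{5}$$
They solve the recursion, because $(1+e^{-s})N(s)=2N(s/q)$ and $z(s/q)=z(s)$.

For $x\le1$, move the line of integration to the right and use $1/D=1+O_h(e^{-\sigma})$. This shows that $D$ may be replaced by 1. Hence $J_k(x)=0$ for $x\le0$, and
$$J_k(x)=\frac{e^{p_0-\pi k\omega/2}}{\Gamma(\alpha+1+ik\omega)}\,x^{\alpha+ik\omega},\qquad 0<x\le1.$$
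Therefore $V_K$ consists of the functions $c_0J_0+2\operatorname{Re}\sum_{0<k<K}c_kJ_k$, with $c_0$ real.

If $1/R$ is an integer, then $W=0$ and $F=J_0$. So the approximation is exact at the rates excluded for $K=1$, in agreement with [6].

## IV. Propagation of a Single Harmonic

**Lemma 2.** *Fix $k\ge1$. There is a real $\varphi_k=\varphi_k(h)$ such that, as $h\to0$, for $j=0,1$ and uniformly in $y\ge0$,*
$$J_k^{(j)}(m-y)=(4\pi ik)^j\,\frac{\rho_k\,e^{-I_k/h}}{4\pi k}\Big(e^{i(\varphi_k-4\pi ky)}\,\mathrm{Ai}(e^{i\pi/6}\rho_ky)+o(1)\Big).$$
*Moreover, $J_0(m-y)\to1/2$ and $J_0'(m-y)\sim2\sqrt{h/\pi}$ uniformly for $0\le y\le1$, and $J_0'(m-y)=O(\sqrt h)$ uniformly for $y\ge0$.*

The proof occupies this section.

### A. The Integrand

Let $\ell(s)=s/2-\ln2+\ln(1+e^{-s})$, which is a branch of $\ln\cosh(s/2)$, and let $\Psi(s)=\int_0^s\ell(w)\,dw/w$. The singularities of $\ell$ on the imaginary axis are logarithmic, so $\Psi$ extends continuously to $\sigma\ge0$. We have
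$$e^{ms}M(s)=\prod_{n\ge1}\cosh\frac{sq^n}2,\qquad \Big|\cosh\frac s2\Big|^2=\sinh^2\frac\sigma2+\cos^2\frac t2.\tag{6}$$

Apply the trapezoidal rule to $g(\xi)=\ell(se^{-\xi})$:
$$\sum_{n\ge1}g(nh)=\frac{\Psi(s)}h-\frac{\ell(s)}2+O\Big(h\int_0^\infty|g''|\Big).$$
Here $g''=w\ell'(w)+w^2\ell''(w)$, with $w=se^{-\xi}$. Suppose that $s$ is bounded. If $|w|\le1$, then $g''=O(|w|^2)$. The remaining $\xi$ form an interval of bounded length. On it, $|\cosh(w/2)|\ge\sigma/(2|s|)$ by (6), so $g''=O(|s|^2/\sigma^2)$.

With Lemma 1(a), we obtain, for bounded $s$,
$$e^{ms}N(s)=\exp\Big(\frac{\Psi(s)}h-\frac{\ell(s)}2+O\Big(\frac{h|s|^2}{\sigma^2}\Big)\Big),\qquad |e^{-\ell(s)/2}|\le\sqrt{2/\sigma}.\tag{7}$$

Next, $e^{\Psi/h}z^k=e^{\Phi_k/h}$, where
$$\Phi_k(s)=\Psi(s)-2\pi ik\ln(s/i),\qquad \Phi_k'(s)=\frac{\ell(s)-2\pi ik}{s}.$$
Put $s_k=4\pi ik$. Then $\operatorname{Re}\Phi_k(s_k)=-I_k$ and $\ell(s_k+w)=2\pi ik+w^2/8+O(w^4)$. Hence
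$$\Phi_k(s_k+w)=\Phi_k(s_k)+\frac{w^3}{96\pi ik}+O(w^4)\quad(k\ge1),\qquad \Phi_0(w)=\frac{w^2}{16}+O(w^4).\tag{8}$$

### B. The Contour

Let $B$ be a large multiple of $4\pi$. By (4), for $x\le m$, the part $|t|\ge B$ contributes at most $e^{C/h}B^{1-\alpha}$ to (5) and to its derivative, with $C$ independent of $B$. Since $\alpha=(\ln2)/h$, we can fix $B$ so that this is $O(e^{-(I_k+1)/h})$.

For $k\ge1$, fix a small $r>0$ and put $s^*=s_k+re^{-i\pi/6}$, so that $|s^*|<4\pi k$. Consider the path formed by:

1. the arc of $|s|=|s^*|$ from the positive axis to $s^*$;
2. the segment from $s^*$ to $s_k$;
3. the segment from $s_k$ to $iB$;
4. the segment from $iB$ to $1+iB$.

For $k=0$, use only pieces 3 and 4. Together with its mirror image, this path forms a contour $\mathcal C_k$ from $1-iB$ to $1+iB$.

Let $U_k=\operatorname{Re}\Psi-2\pi k\theta$. This function is symmetric under conjugation and equals $\operatorname{Re}\Phi_k$ for $t\ge0$. We claim that
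$$U_k\le-I_k\ \text{ on }\mathcal C_k,\quad\text{with equality only at }\pm s_k.\tag{9}$$

*Piece 1.* The function $\operatorname{Im}\ell(\sigma+it)$ has $t$-derivative $\frac12\operatorname{Re}\tanh(s/2)>0$, and it equals $2\pi k$ at $t=4\pi k$. So the angular derivative of $\operatorname{Re}\Phi_k$, which is $2\pi k-\operatorname{Im}\ell$, is positive on the arc. The maximum is therefore at $s^*$.

*Piece 2.* The claim follows from (8), since $r$ is small.

*Piece 3.* Here $U_k(it)=\int_0^{t/2}\ln|\cos w|\,dw/w$, which decreases strictly.

*Piece 4.* Here $\ell(\sigma+iB)=iB/2+\ell(\sigma)$, so $|\Psi'|\le1$. Thus $U_k\le1-I_{B/(4\pi)}<-I_k$ for large $B$.

This proves (9). For small $a>0$, let $\mathcal C_k(a)$ be obtained by shifting pieces 1–3 to the right by $a$ and shortening piece 4, in both halves. It lies in $\sigma\ge a$, so by Cauchy's theorem it can replace the segment $[1-iB,1+iB]$.

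### C. The Saddle Point

Let $k\ge1$, and integrate along $\mathcal C_k(\rho_k)$ with $x=m-y$. The error term in (7) is $O(h^{1/3})$, and $|e^{-sy}|\le1$.

For $t<0$, we have $\operatorname{Re}\Phi_k=U_k-4\pi k|\arg s|$. So by (9), $s_k$ is the only maximum point of $\operatorname{Re}\Phi_k$ on $\mathcal C_k$. By continuity, everything except the two shifted segments of length $r$ that meet at $s_k+\rho_k$ contributes $O(e^{-(I_k+c)/h})$.

On these segments, write $s=s_k+\rho_k\nu$, where $\nu=1+\xi e^{-i\pi/6}$ or $\nu=1+i\xi$, and $0\le\xi\le r/\rho_k$. By (7) and (8), their contribution to $J_k^{(j)}(m-y)$ is
$$(-1)^k\rho_k\,s_k^{\,j-1}\,e^{\Phi_k(s_k)/h-s_ky}\cdot\frac1{2\pi i}\int e^{-\rho_ky\nu}\chi_h(\nu)\,d\nu,$$
where $\chi_h$ does not depend on $y$, and $\chi_h(\nu)\to e^{\nu^3/(3i)}$ pointwise.

On both rays, $\operatorname{Re}(\nu^3/(3i))=-\xi^3/3+O(1+\xi^2)$. The quartic error in (8), divided by $h$, is $O((r+\rho_k)|\nu|^3)$. Hence $|\chi_h|\le Ce^{-\xi^3/6}$ if $r$ is small. Since $|e^{-\rho_ky\nu}|\le1$, dominated convergence lets us replace $\chi_h$ by its limit and extend the rays to infinity, with an error $o(1)$ uniform in $y$.

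The substitution $\nu=e^{i\pi/6}w$ now gives
$$\frac{e^{i\pi/6}}{2\pi i}\int_{\infty e^{-i\pi/3}}^{\infty e^{i\pi/3}}\exp\Big(\frac{w^3}3-e^{i\pi/6}\rho_ky\,w\Big)dw=e^{i\pi/6}\,\mathrm{Ai}(e^{i\pi/6}\rho_ky).$$
This proves the first assertion of Lemma 2.

For $k=0$, use $\mathcal C_0(\sqrt h)$ and $s=\sqrt h\,\nu$. The error term in (7) is $O(|s|^2)$, which is bounded and tends to 0 for fixed $\nu$. The same argument, with a Gaussian majorant, gives
$$J_0^{(j)}(m-y)=h^{j/2}\Big(\frac1{2\pi i}\int_{1-i\infty}^{1+i\infty}e^{\nu^2/16-\sqrt h\,y\nu}\,\nu^{j-1}d\nu+o(1)\Big).$$
The integral term is bounded for $y\ge0$. For bounded $y$, it tends to $1/2$ if $j=0$ and to $2/\sqrt\pi$ if $j=1$. ∎

## V. Truncation Error

Put
$$S_K=b_0J_0+2\operatorname{Re}\sum_{k=1}^Kb_kJ_k\ \in V_{K+1}.$$
Let $\mathcal E$ be the set of rates for which
$$\int_{\mathbb R}|M(1+it)|^{1/2}dt>e^{2/R}.$$
Outside $\mathcal E$, the function $M(1+it)$ is integrable, because $|M|\le1$. So $f$ exists and is continuous there.

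**Lemma 3.** *Fix $K\ge1$. There is $\eta>0$ such that, for all small $R$ with $1/R\notin\mathbb N$,*
$$\sup_{x\le m}|F(x)-S_K(x)|\le\delta\,e^{-(I_K+\eta)/h}.$$
*If also $R\notin\mathcal E$, the same bound holds for $f-S_K'$.*

For the proof, let $Q=b_0+\sum_{k=1}^K(b_kz^k+\overline{b_k}\tilde z^k)$. The Laplace transform of $\Delta=F-S_K$ is $H(s)/s$, where
$$H=M-NQ=N(e^W-Q).$$

### A. High Frequencies

Take $\sigma=1$ and $T=(\delta h)^{-1/3}$. For $|t|\le T$, Lemma 1 gives $|W|\le1$ and $|e^W-Q|\le C\delta h^{-K}|s|^2$. By (4),
$$|H(s)|\le\delta e^{C/h}|s|^{2-\alpha},\qquad |M(s)|\le e^{C/h}|s|^{-\alpha},\qquad |t|\le T.\tag{10}$$

For $|t|>T$, choose $n\ge1$ so that $t'=q^nt$ satisfies $qT<|t'|\le T$. Every factor of $M$ has modulus at most 1, so $|M(s)|\le|M(q^ns)|$. Also, by (6), $|e^{ms}M(s)|$ increases with $\sigma$. Hence
$$|M(1+it)|\le|M(q^n+it')|\le e^m|M(1+it')|\le e^{C/h}T^{-\alpha},\qquad |t|>T.\tag{11}$$
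By (4), the last bound also holds for $|H(1+it)|$.

### B. Smoothing

Since $M(s)/s$ is not known to be integrable, we average before inverting. Let $\tau=T^{-\alpha}$, and let $\Delta_\pm(x)$ be the mean of $\Delta$ between $x$ and $x\pm\tau$. Then
$$\Delta_\pm(x)=\frac1{2\pi i}\int_{1-i\infty}^{1+i\infty}e^{sx}H(s)\,\frac{e^{\pm s\tau}-1}{\pm s\tau}\,\frac{ds}s,$$
and the integral converges absolutely. The function $F$ is increasing, and $|S_K'|\le e^{C/h}$ on $x\le m+1$ by (4). Thus, for $x\le m$,
$$\Delta_-(x)-e^{C/h}\tau\le\Delta(x)\le\Delta_+(x)+e^{C/h}\tau.$$

The averaging factor in the integrand is $1+O(\tau|s|)$. By (10), replacing it by 1 on $|t|\le T$ costs at most $e^{C/h}\tau$. The factor is also $O(\min(1,1/(\tau|s|)))$. By (11), the part $|t|>T$ is at most $e^{C/h}T^{-\alpha}(1+\ln(1/\tau))$. Consequently, for $j=0$ and $x\le m$,
$$\Delta^{(j)}(x)=\frac1{2\pi i}\int_{1-iT}^{1+iT}e^{sx}H(s)\,s^{j-1}ds+O\big(e^{C/h}T^{-\alpha/2}\big).\tag{12}$$

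If $R\notin\mathcal E$, then (12) also holds for $j=1$. This follows from direct inversion, using (4) for $NQ$ and
$$\int_{|t|>T}|M|\,dt\le\sup_{|t|>T}|M|^{1/2}\int_{\mathbb R}|M|^{1/2}dt\le e^{C/h}T^{-\alpha/2}.$$

For $\alpha\ge6$, we have $T^{-\alpha/2}\le\delta h^{\alpha/6}$. So the error in (12) is $O(\delta e^{-L/h})$ for every fixed $L$.

### C. Low Frequencies

Let $3\eta=I_{K+1}-I_K$. By (10), the part $B\le|t|\le T$ of (12) is at most $\delta e^{C/h}B^{3-\alpha}$, with $C$ independent of $B$. Fix $B$ so large that this is $O(\delta e^{-I_{K+1}/h})$ and that (9) holds for $k=K+1$.

Move the remaining segment to $\mathcal C_{K+1}(a)$, where $a>0$ is fixed and so small that $U_{K+1}\le-I_K-2\eta$ on this contour. There $\theta\ge c$, so Lemma 1(b) gives
$$|e^W-Q|\le4\delta\sum_{k>K}h^{-k}e^{-k\omega\theta}\le8\delta h^{-K-1}e^{-(K+1)\omega\theta}.$$
By (7), for $x\le m$,
$$|e^{sx}H(s)|\le C\delta h^{-K-1}e^{U_{K+1}(s)/h}\le C\delta h^{-K-1}e^{-(I_K+2\eta)/h}.$$
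The contour has fixed length and avoids 0, so Lemma 3 follows. ∎

### D. Exceptional Rates

Let $f_p$ and $M_p$ be the density and the Laplace transform of the law of $\sum_{n\ge1}x_np^n$. We use the transversality estimate of Peres and Solomyak [9], restated in [19, Theorem 1]: on every compact interval $J\subset(1/2,2^{-2/3}]$, the density $f_p$ exists for almost every $p$, and $\int_J\|f_p\|_2^2\,dp<\infty$. We take $J=[2^{-0.9},2^{-0.7}]$.

The intervals $[0.7/n,\,0.9/n]$ with $n\ge4$ cover all small rates. On the $n$-th interval, $p=q^n\in J$ and $M(s)=\prod_{l=0}^{n-1}M_p(q^{-l}s)$. Keep four factors and apply Hölder's inequality and Plancherel's theorem:
$$\int|M(1+it)|^{1/2}dt\le\prod_{l=0}^3\Big(\int\big|M_p(q^{-l}(1+it))\big|^2dt\Big)^{1/4}\le2\pi\|f_p\|_2^2.$$
On this interval, $e^{2/R}\ge e^{2n}$ and $|dp/dR|\ge1$. By Markov's inequality, $\mathcal E$ meets the interval in measure $O(e^{-2n})$. Summing over $n\ge0.7/r$ shows that $\mathcal E\cap(0,r)$ has measure $O(e^{-1/r})$.

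## VI. Best Approximation

We now prove the theorems. Let $R\to0$ through admissible rates. Lemma 1(c) gives $A_K\ge c\delta h^{1/3}e^{-I_K/h}$. So by Lemma 3,
$$F=S_K+o(A_K)\qquad\text{uniformly on }x\le m.\tag{13}$$

### A. Upper Bound

Take $G_K=S_{K-1}\in V_K$. Then $F-G_K=2\operatorname{Re}(b_KJ_K)+o(A_K)$. Lemmas 1(c) and 2 give Theorem 1(b), with $\varphi=\varphi_K+\arg b_K$.

The function $Y(\xi)=\mathrm{Ai}(e^{i\pi/6}\xi)$ satisfies $Y''=i\xi Y$, so $(|Y|^2)''=2|Y'|^2\ge0$. It also tends to 0 as $\xi\to+\infty$. Hence $|Y|$ is decreasing, and $|Y(\xi)|\le\mathrm{Ai}(0)$ for $\xi\ge0$. Therefore $E_K\le(1+o(1))A_K$.

### B. Lower Bound

Let $G\in V_K$ be arbitrary. For some coefficients $c_k$, with $c_0$ real,
$$S_K-G=c_0J_0+2\operatorname{Re}\sum_{0<k<K}c_kJ_k+2\operatorname{Re}(b_KJ_K).$$
For $0\le y\le1/2$, we have $\rho_ky\to0$. So Lemma 2 gives
$$(S_K-G)(m-y)=\Pi(y)+o(1)\sum_{k=0}^K|\beta_k|,\qquad \Pi(y)=\operatorname{Re}\sum_{k=0}^K\beta_ke^{-4\pi iky},$$
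where $\beta_0$ is real, $|\beta_K|\sim A_K$, and the $o(1)$ is uniform in $G$. The window is a full period of $\Pi$, so $|\beta_k|\le2\|\Pi\|_\infty$. Hence the supremum of $|S_K-G|$ on the window is $(1+o(1))\|\Pi\|_\infty$.

Now take the alternating average of $\Pi$ over the $2K$ equally spaced extrema of its top harmonic in one period. All lower harmonics cancel, which gives $\|\Pi\|_\infty\ge|\beta_K|$. With (13), we obtain $E_K\ge(1-o(1))A_K$. This proves Theorem 1(a).

### C. Fang's Normalization

Let $K=1$ and $\Delta_0=F-S_0$. Since $F(m)=1/2$,
$$G_*=\frac{S_0}{1-2\Delta_0(m)}.\tag{14}$$
Thus $F-G_*=\Delta_0-2\Delta_0(m)F+o(A_1)$, where $\Delta_0(m)=A_1(\cos\varphi+o(1))$.

On $x\le m$, we have $0\le2F\le1$, so the error is at most $(1+|\cos\varphi|+o(1))A_1$. On the window $0\le y\le1/2$, we have $2F(m-y)\to1$ by Lemma 2. There the error equals
$$A_1\big(\cos(\varphi-4\pi y)-\cos\varphi+o(1)\big),$$
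whose modulus attains the bound. This proves Theorem 1(c).

### D. Densities

Suppose that $f$ exists. Fix $0<d<1/(4K)$ and let $G\in V_K$. For $0\le y\le1/2$, the mean of $f-G'$ over $[m-y-d,\,m-y]$ is bounded in modulus by $\|f-G'\|_{L^\infty[0,m]}$. By (13), it differs from the mean of $(S_K-G)'$ by $o(A_K)$.

Apply the argument of Section VI-B to the latter mean, using Lemma 2 with $j=1$. Averaging multiplies the amplitude of the $k$-th harmonic by $\sin(2\pi kd)/(2\pi kd)\ge2/\pi$. Hence, uniformly in $G$,
$$\|f-G'\|_{L^\infty[0,m]}\ge(1-o(1))\,\frac{\sin2\pi Kd}{2\pi Kd}\,4\pi KA_K.$$
Since $d$ is arbitrary, the lower bound is $(1-o(1))4\pi KA_K$.

For $R\notin\mathcal E$, Lemma 3 gives $f-G_K'=2\operatorname{Re}(b_KJ_K')+o(A_K)$. By Lemma 2 and Section VI-A, its modulus is at most $(1+o(1))4\pi KA_K$. For $K=1$, (14) and $J_0'=O(\sqrt h)$ give $G_*'-G_1'=o(A_1)$.

Returning to the variable $u$ divides densities by $v\sim h$. Together with Section V-D, this proves Theorem 2. ∎

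## VII. Conclusion

This paper determines how accurate polynomial approximation to DAC codeword distribution can be as the rate tends to zero. The method is exact when $1/R$ is an integer. At all other small rates, its best error in the distribution function is $(1+o(1))A_1$, which is exponentially small in $1/R$. Changing Fang's constant gains asymptotically at most a factor 2. Adding $K-1$ harmonics, at admissible rates, raises the base of the exponential only linearly in $K$.

Some issues remain open. Firstly, the results are asymptotic, and explicit bounds at the rates plotted in [4] would need effective constants. Secondly, for $K\ge2$ and $1/R$ very close to an integer, the terms of $b_K$ may cancel, and we have no lower bound there. Thirdly, we do not know how $E_K(R)$ behaves when $K$ grows with $1/R$. Finally, removing the set $\mathcal E$ from Theorem 2 would require a bounded density for every $q$ close to 1.

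## References

[1] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, vol. 19, 1973.

[2] M. Grangetto, E. Magli, and G. Olmo, "Distributed arithmetic coding," *IEEE Commun. Lett.*, vol. 11, 2007.

[3] Y. Fang, "Distribution of distributed arithmetic codewords for equiprobable binary sources," *IEEE Signal Process. Lett.*, vol. 16, 2009.

[4] Y. Fang, "Approximation of DAC codeword distribution for equiprobable binary sources along proper decoding paths," arXiv:1009.5257.

[5] Y. Fang, "Overlapped arithmetic codes," arXiv:2502.20781.

[6] A. Wintner, "On convergent Poisson convolutions," *Amer. J. Math.*, vol. 57, 1935.

[7] P. Erdős, "On a family of symmetric Bernoulli convolutions," *Amer. J. Math.*, vol. 61, 1939.

[8] B. Solomyak, "On the random series $\sum\pm\lambda^n$ (an Erdős problem)," *Ann. of Math.*, vol. 142, 1995.

[9] Y. Peres and B. Solomyak, "Absolute continuity of Bernoulli convolutions, a simple proof," *Math. Res. Lett.*, vol. 3, 1996.

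[10] S. Kittle and C. Kogler, "On $L^p$ density of self-similar measures and Bernoulli convolutions," arXiv:2611.17277.

[11] G. Cheng, X. Fang, X. Ma, and H. Zhang, "Absolute continuity and sharp integrability thresholds for algebraic Bernoulli convolutions outside the Salem case," arXiv:2612.39357.

[12] OpenAI, "Arithmetic classification and non-Pisot singularity for Bernoulli convolutions," preprint, github.com/openai/math, 2026.

[13] C. Bandt and H. Peña, "Polynomial approximation of self-similar measures and the spectrum of the transfer operator," arXiv:1512.02049.

[14] N. G. de Bruijn, "On Mahler's partition problem," *Indag. Math.*, vol. 10, 1948.

[15] P. Flajolet, X. Gourdon, and P. Dumas, "Mellin transforms and asymptotics: Harmonic sums," *Theoret. Comput. Sci.*, vol. 144, 1995.

[16] J. D. Biggins and N. H. Bingham, "Near-constancy phenomena in branching processes," *Math. Proc. Cambridge Philos. Soc.*, vol. 110, 1991.

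[17] C. Chester, B. Friedman, and F. Ursell, "An extension of the method of steepest descents," *Proc. Cambridge Philos. Soc.*, vol. 53, 1957.

[18] E. C. Titchmarsh, *The Theory of the Riemann Zeta-Function*, 2nd ed. Oxford Univ. Press, 1986.

[19] C. Bandt, "The two-dimensional density of Bernoulli convolutions," arXiv:1604.00308.
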